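# Projected Solutions of Strongly Monotone Quasi-equilibrium Problems with a Lipschitz Quasi-projection: Convergence and Oracle Complexity beyond Uniqueness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bregman projected solutions of quasi-equilibrium problems in $\mathbb R^n$ with a bounded constraint map, without assuming that the frozen problems have a common solution. The bifunction has a strongly monotone Lipschitz diagonal gradient, measured by the contraction factor $\rho$ of its reflected resolvent. We assume that the quasi-projection onto the moving set is single-valued and Lipschitz, and we attach to it numbers $s_1\ge\dots\ge s_n$. The usual contraction condition implies $\rho s_1<1$, and uniqueness can fail once $\rho s_1>1$. We prove two results beyond this threshold.

First, if $\rho(s_1+s_2)<2$, a relaxed proximal splitting method converges from every starting point. It reaches accuracy $\varepsilon$ in $O(\varepsilon^{-2})$ iterations, with no dependence on the dimension, and the constant $2$ is optimal. Second, fix any such constraint map that is semialgebraic or, more generally, definable, and let $\nu$ be the number of $j$ with $\rho s_j>1$. For all but finitely many $\rho$, its randomized oracle complexity is $\Theta(\varepsilon^{1-\nu})$ if $\nu\ge2$, and $O(\log^2(1/\varepsilon))$ if $\nu\le1$. The lower bound allows exact solutions of Bregman regularized subproblems.

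**Keywords:** Quasi-equilibrium problem, Bregman projection, Proximal method, Projected solution, Oracle complexity

**2020 MSC:** 49J40, 47H10, 65K15, 90C33, 90C60

## 1. Introduction

We work in $\mathbb R^n$, $n\ge2$, with the Euclidean inner product and norm. The metric projection onto a closed convex set $Z$ is $P_Z$, and its normal cone is $N_Z$. For a bifunction $\mathcal G$, the equilibrium problem $EP(\mathcal G,Z)$ of Blum and Oettli [1] asks for $y\in Z$ with $\mathcal G(y,z)\ge0$ for all $z\in Z$.

In the quasi-equilibrium problem $QEP(\mathcal G,\mathcal Q)$, the feasible set depends on the unknown through a map $\mathcal Q:\mathcal C\rightrightarrows\mathbb R^n$. To treat maps whose values leave $\mathcal C$, Aussel et al. [2] and Cotrina and Zúñiga [3] introduced projected solutions. Osward, Soe and Vetrivel [4] used a Bregman projection in this notion, which gives the problem

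$$
\text{find } x,y \text{ with }\quad x=P^\psi_{\mathcal C}(y),\quad y\in\mathcal Q(x),\quad \mathcal G(y,z)\ge0\ \text{ for all } z\in\mathcal Q(x). \tag{1.1}
$$

The proximal point methods in [4, 5, 6] assume that one point solves all the frozen problems $EP(\mathcal G,\mathcal Q(x))$ at once. A second approach, due to Nesterov and Scrimali [7] and extended to projected solutions in [6], assumes that the set moves slowly enough to produce a contraction; see also [8, 9]. The solution is then unique. Jardim et al. [10] obtain convergence under calmness conditions and for moving sets.

On the other hand, general quasi-variational inequalities are PPAD-hard [11], even with monotone operators [12]. These reductions do not say how hard a *given* constraint map is.

Motivated by this gap, we ask what can be computed once uniqueness is lost. Suppose that the diagonal gradient of $\mathcal G$ has a $\rho$-contractive reflected resolvent, and that the quasi-projection $\Pi$ of the constraint map is single-valued and Lipschitz. These are assumptions (H1) and (H2) of Section 3. Let $s_j$ be the essential supremum of the $j$-th singular value of $(2\Pi-I)'$. We prove the following.

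- Uniqueness is governed by $s_1$. The Nesterov–Scrimali condition implies $\rho s_1<1$ (Proposition 3.1).
- If $\rho(s_1+s_2)<2$, a relaxed proximal splitting method converges globally, with a dimension-free $O(\varepsilon^{-2})$ bound (Theorem 3.3).
- Suppose also that $\Pi$ is definable and that $\rho s_j\ne1$ for all $j$. Put $\nu=\#\{j:\rho s_j>1\}$. The oracle complexity for this one constraint map is $\Theta(\varepsilon^{1-\nu})$ if $\nu\ge2$, and polylogarithmic otherwise (Theorem 3.5). Here the constants depend on the map.

Thus the transition from polylogarithmic to polynomial cost is governed by $s_2$, and each further $s_j$ raises the exponent by one.

The splitting scheme is that of Lions and Mercier [13]; nonmonotone versions under semimonotonicity conditions are studied in [14]. The idea that contraction of areas forces convergence is due to Smith [15] and Li and Muldowney [16]. Their theorems are qualitative, concern $C^1$ flows and use Pugh's closing lemma. Theorem 3.2 is a quantitative counterpart for nonsmooth iterations, which we have not seen elsewhere. The complexity result builds on the query theory of Brouwer fixed points [17, 18, 19]. We borrow bisection by topological degree from that theory, and we use the lower bound of [19].

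Section 2 collects the tools, and Section 3 contains the algorithms and the main theorems. Section 4 shows that the choice of Bregman function can change the complexity exponent. Section 5 concludes.

## 2. Preliminaries

### 2.1. Bregman projections and projected solutions

Let $\psi$ be a strictly convex function that is continuously differentiable on the interior of its domain. Suppose that this interior contains a nonempty closed convex set $\mathcal C$ and a compact convex set $\mathcal M$. Put
$$d_\psi(x,y)=\psi(x)-\psi(y)-\langle\nabla\psi(y),x-y\rangle .$$
We assume that $P^\psi_{\mathcal C}(y)=\arg\min_{x\in\mathcal C}d_\psi(x,y)$ exists for $y\in\mathcal M$, and that every $\mathcal Q(x)$ is a nonempty closed convex subset of $\mathcal M$.

**Definition 2.1.** A point $y\in\mathcal M$ is an *$\varepsilon$-solution* if, with $x=P^\psi_{\mathcal C}(y)$,
$$y\in\mathcal Q(x)\quad\text{and}\quad\mathcal G(y,z)\ge-\varepsilon\|z-y\|\ \text{ for all }z\in\mathcal Q(x).$$
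When $\varepsilon=0$, the point $x$ is a *Bregman projected solution* [4].

For $y\in\mathcal M$ set
$$\widetilde{\mathcal Q}(y)=\mathcal Q(P^\psi_{\mathcal C}y),\qquad A(y)=N_{\widetilde{\mathcal Q}(y)}(y),$$
and let $A(y)=\varnothing$ outside $\mathcal M$. The *quasi-projection* is $\Pi=(I+A)^{-1}$. Thus $y\in\Pi(p)$ means $y=P_{\widetilde{\mathcal Q}(y)}(p)$. This map does not depend on $\mathcal G$.

### 2.2. Basic concepts and auxiliary results

Write $\sigma_1(B)\ge\sigma_2(B)\ge\cdots$ for the singular values of a matrix $B$. By Ky Fan's principle, $\sigma_1(B)+\sigma_2(B)$ is the maximum of $\langle Ba_1,b_1\rangle+\langle Ba_2,b_2\rangle$ over orthonormal pairs $(a_1,a_2)$ and $(b_1,b_2)$. In particular, it is a norm.

If $h$ is Lipschitz and $\varphi$ is $c$-Lipschitz, then almost everywhere $\|(\varphi\circ h)'a\|\le c\|h'a\|$ for all $a$. Hence
$$\sigma_j((\varphi\circ h)')\le c\,\sigma_j(h')\quad\text{a.e.} \tag{2.1}$$

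For a closed Lipschitz curve $\gamma$, define
$$\mathcal A(\gamma)=\sup\Big\{\int_\gamma\omega:\ \omega\text{ a smooth 1-form with }|d\omega(a,b)|\le1\text{ for all orthonormal }a,b\Big\}.$$
By Stokes' theorem, $\mathcal A(\gamma)$ is finite. If two closed curves differ by the boundary of a Lipschitz surface, their values of $\mathcal A$ differ by at most its area.

**Lemma 2.1.** *Let $\gamma$ be a closed Lipschitz curve. Let $S:\mathbb R^n\to\mathbb R^n$ be Lipschitz, with $\sigma_1(S')+\sigma_2(S')\le2c$ a.e. Then:*

1. *$\mathcal A(S\circ\gamma)\le c^2\mathcal A(\gamma)$;*
2. *$\int_\gamma\langle S(p)-p,dp\rangle\le2c\,\mathcal A(\gamma)$;*
3. *$\int_\gamma f\,d\ell\le\mathcal A(\gamma)$ for all 1-Lipschitz functions $f,\ell$.*

*Proof.* Mollification preserves all the hypotheses. Along $\gamma$, the mollified maps converge uniformly with bounded variation, so the line integrals converge. We may therefore assume smoothness.

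For (1), $S'$ multiplies areas by at most $\sigma_1\sigma_2\le c^2$, and $d(S^*\omega)=S^*d\omega$. In (2), the exterior derivative at an orthonormal pair is $\langle S'a,b\rangle-\langle S'b,a\rangle$, whose absolute value is at most $2c$. In (3) it is $df\wedge d\ell$, which is bounded by $1$. $\square$

*Definable* will mean definable in an o-minimal expansion of the real field [20]. This includes semialgebraic data, and also the Boltzmann–Shannon and Burg entropies. A definable map is $C^1$ on a definable dense open set whose complement has measure zero. We use two published results.

**Lemma 2.2** (Kurdyka and Parusiński [21]). *There is $\kappa_n$, depending only on $n$, such that every definable subset of $\mathbb R^n$ is a finite union of sets with the following property. Any two points $p,p'$ of the set are joined inside it by a piecewise smooth arc of length at most $\kappa_n\|p-p'\|$.*

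Call $f:\{1,\dots,N\}^\nu\to\{0,\pm e_1,\dots,\pm e_\nu\}$ a *discrete Brouwer function* if $a+f(a)$ always lies in the grid and $\|f(a)-f(a')\|_\infty\le1$ whenever $\|a-a'\|_\infty\le1$. Such a function has a zero.

**Lemma 2.3** (Chen and Teng [19]). *Fix $\nu\ge2$. A randomized algorithm that finds a zero of every discrete Brouwer function with probability at least $1/2$ needs $\Omega(N^{\nu-1})$ evaluations.*

## 3. Projected Solutions of $QEP(\mathcal G,\mathcal Q)$

Fix $\rho\in(0,1)$. We assume the following throughout, except in Theorem 3.2 and Corollary 3.4, which have their own hypotheses.

**(H1)** The bifunction $\mathcal G:\mathbb R^n\times\mathbb R^n\to\mathbb R$ vanishes on the diagonal and is convex and differentiable in its second argument. Its diagonal gradient $F(y)=\nabla_2\mathcal G(y,y)$ satisfies
$$\|(y-y')-(Fy-Fy')\|\le\rho\,\|(y-y')+(Fy-Fy')\|\quad\text{for all }y,y'. \tag{3.1}$$

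**(H2)** The quasi-projection $\Pi$ is single-valued and Lipschitz on $\mathbb R^n$.

Condition (3.1) makes $F$ strongly monotone and Lipschitz. Conversely, if $F$ is $\mu$-strongly monotone and $L$-Lipschitz, then $F/L$ satisfies (3.1) with
$$\rho^2=(L-\mu)/(L+\mu). \tag{3.2}$$
Dividing $\mathcal G$ by $L$ does not change the solutions.

The formula $T(y+Fy)=y-Fy$ defines a $\rho$-Lipschitz map $T$ on $\mathbb R^n$. Every $\rho$-Lipschitz map arises in this way, because $(I+T)/2$ is then a bijection. Put
$$R=2\Pi-I,\qquad \Phi(p)=F(\Pi p)+p-\Pi p,\qquad s_j=\operatorname*{ess\,sup}_p\sigma_j(R'(p)),\qquad s_{n+1}=0 .$$
The numbers $s_j$ depend only on $(\mathcal C,\mathcal Q,\psi)$, and $s_1$ is the Lipschitz constant of $R$.

**Proposition 3.1.**

1. *The $\varepsilon$-solutions are the points $\Pi p$ with $\|\Phi(p)\|\le\varepsilon$. Moreover,*
$$(1-\rho)\|\Phi(p)\|\le\|TRp-p\|\le2\|\Phi(p)\|. \tag{3.3}$$
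2. *If $\rho s_1<1$, there is exactly one Bregman projected solution. If $\rho s_1>1$, some bifunction satisfying (H1) has at least two.*
3. *Suppose that, for some $\alpha<1$,*
$$\|P_{\widetilde{\mathcal Q}(y)}z-P_{\widetilde{\mathcal Q}(y')}z\|\le\alpha\|y-y'\|\quad(y,y'\in\mathcal M,\ z\in\mathbb R^n). \tag{3.4}$$
*Then (H2) holds automatically, and $s_1^2\le(1+\alpha)/(1-\alpha)$. In particular, the Nesterov–Scrimali condition $\alpha<\mu/L$ gives $\rho s_1<1$ for the value (3.2).*

*Proof.* (1) A point $y$ is an $\varepsilon$-solution exactly when it minimizes $\mathcal G(y,\cdot)+\varepsilon\|\cdot-y\|$ over $\widetilde{\mathcal Q}(y)$. This means that $\|Fy+u\|\le\varepsilon$ for some $u\in A(y)$, and we take $p=y+u$. The identity $T(Rp+\Phi(p))=p-\Phi(p)$ gives (3.3).

(2) If $\rho s_1<1$, then $TR$ is a contraction. If $\rho s_1>1$, choose $p\ne p'$ with $\|p-p'\|\le\rho\|Rp-Rp'\|$. There is a $\rho$-Lipschitz $T$ with $TRp=p$ and $TRp'=p'$. A fixed point has the form $p=y-Fy$ with $y=\Pi p$, so $\Pi p\ne\Pi p'$. Their Bregman projections differ too, since each frozen problem has only one solution.

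(3) The map $y\mapsto P_{\widetilde{\mathcal Q}(y)}p$ is a contraction of $\mathcal M$, so $\Pi$ is single-valued. Let $u\in A(y)$, $u'\in A(y')$ and $t>0$, and put $z_t=P_{\widetilde{\mathcal Q}(y')}(y+tu)$. By (3.4), $\|z_t-y\|\le\alpha\|y-y'\|$. Monotonicity of $N_{\widetilde{\mathcal Q}(y')}$ gives
$$\langle y-z_t+t(u-u'),z_t-y'\rangle\ge0 .$$
Dividing by $t$ and letting $t\to\infty$, we obtain
$$\langle u-u',y-y'\rangle\ge-\tfrac\alpha2\big(\|u-u'\|^2+\|y-y'\|^2\big).$$
Since $R(y+u)=y-u$, the bound on $s_1$ follows. $\square$

Our first method is the following relaxed splitting scheme.

> **Algorithm 3.1** (Relaxed proximal splitting)
>
> **Step 0.** Choose $\lambda\in(0,1)$ and $p^0\in\mathbb R^n$. Set $k=0$.
>
> **Step 1.** Set $y^k=\Pi p^k$ and $x^k=P^\psi_{\mathcal C}(y^k)$.
>
> **Step 2.** Compute the solution $z^k$ of $EP(\mathcal G_k,\mathbb R^n)$, where
> $$\mathcal G_k(z,y)=\mathcal G(z,y)+\langle z-2y^k+p^k,\,y-z\rangle .$$
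> **Step 3.** Set $p^{k+1}=p^k+2\lambda(z^k-y^k)$, increase $k$ and return to Step 1.

**Remark 3.1.** Step 2 says that $z^k+Fz^k=Rp^k$. Hence $p^{k+1}=(1-\lambda)p^k+\lambda TRp^k$. Under (3.4), the point $\Pi p^k$ is the limit of a linearly convergent sequence of ordinary projections.

### 3.1. Convergence Analysis

The analysis rests on a fixed point theorem in which the map may expand distances and may have many fixed points.

**Theorem 3.2.** *Let $g:\mathbb R^n\to\mathbb R^n$ be Lipschitz and map a compact convex set $X$ into itself. Suppose that, for some $\eta\in(0,1]$,*
$$\sigma_1(g')+\sigma_2(g')\le2(1-\eta)\quad\text{a.e.}$$
*Let $0<\lambda\le\eta/10$, $p^0\in X$ and $p^{k+1}=(1-\lambda)p^k+\lambda g(p^k)$. Then $\{p^k\}$ converges to a fixed point of $g$, and*
$$\sum_{k=0}^\infty\|g(p^k)-p^k\|^2\le\frac{63\,(\operatorname{diam}X)^2}{\lambda\eta}. \tag{3.5}$$

*Proof.* Put $v=g-I$, $v^k=v(p^k)$ and $S=I+\lambda v$. The maps $g$, $v$ and $S$ have Lipschitz constants at most $2$, $3$ and $1+\lambda$. For $i\le j$, let $\gamma_{ij}$ be the closed polygon $p^i,p^{i+1},\dots,p^j,p^i$, and set
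$$E_{ij}=\lambda\sum_{k=i}^{j-1}\|v^k\|^2,\qquad D_{ij}=\|p^i-p^j\|+\|v^i\|+\|v^j\| .$$
Fix $i<j$, and abbreviate $E=E_{ij}$, $D=D_{ij}$ and $\mathcal A=\mathcal A(\gamma_{ij})$.

*Step 1: the polygon is almost invariant, so it encloses little area.* For any points $a,b$ and $t\in[0,1]$,
$$\|S((1-t)a+tb)-(1-t)Sa-tSb\|\le4\lambda t(1-t)\|a-b\| .$$
The ruled surface between the curve $S([a,b])$ and the segment $[Sa,Sb]$ therefore has area at most
$$\tfrac23\lambda(1+\lambda)\|a-b\|^2\le\lambda\|a-b\|^2 .$$
The squared edge lengths of $\gamma_{ij}$ sum to at most $\lambda E+D^2$. Also $\sigma_1(S')+\sigma_2(S')\le2(1-\lambda\eta)$. By Lemma 2.1(1),
$$\mathcal A(\gamma_{i+1,j+1})\le(1-\lambda\eta)\mathcal A+\lambda(\lambda E+D^2).$$
The polygons $\gamma_{ij}$ and $\gamma_{i+1,j+1}$ differ by the triangles $(p^i,p^{i+1},p^j)$ and $(p^{i+1},p^j,p^{j+1})$. Their total area is at most $\frac12\lambda(\|v^i\|+\|v^j\|)D\le\frac12\lambda D^2$. Consequently
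$$\eta\mathcal A\le\lambda E+\tfrac32D^2. \tag{3.6}$$

*Step 2: the area controls the residuals.* The integral of $\langle v,dp\rangle$ over $[p^k,p^{k+1}]$ is at least $\lambda(1-\frac32\lambda)\|v^k\|^2$. Over the closing edge it is at least $-\frac32D^2$. Lemma 2.1(2), applied to $g$, gives
$$(1-\tfrac32\lambda)E\le2\mathcal A+\tfrac32D^2 .$$
Together with (3.6) and $\lambda\le\eta/10$, this yields $0.65\,E\le4.5\,D^2/\eta$. Hence
$$E\le7D^2/\eta,\qquad\mathcal A\le3D^2/\eta. \tag{3.7}$$
Since $D\le3\operatorname{diam}X$, estimate (3.5) follows.

*Step 3: the sequence cannot leave a point and later return close to it.* If some $v^k=0$, the sequence is eventually constant, so assume otherwise. We claim that
$$\|p^m-p^i\|\le\frac{99}{\eta}D_{ij}\qquad(i\le m\le j). \tag{3.8}$$
Fix $N$, and let $\Gamma$ be the maximum of $\|p^m-p^i\|/D_{ij}$ over $i\le m\le j\le N$. Take a maximizing triple, and put $D=D_{ij}$ and $H=48D/\eta$. If $\|p^m-p^i\|\le D+H$, we are done.

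Otherwise $i<m<j$. Let $B$ be the closed ball with center $p^i$ and radius $D+H$. Let $\gamma_-$ be the polygonal path from $p^i$ to $p^m$, and $\gamma_+$ the path from $p^m$ to $p^j$. Define
$$w=\min\{\|q-q'\|+\|v(q)\|+\|v(q')\|:\ q\in\gamma_-\cap B,\ q'\in\gamma_+\cap B\}.$$
Consider the 1-Lipschitz functions
$$f(q)=\min\Big\{w,\ \min_{q'\in\gamma_+\cap B}\big(\|q-q'\|+\|v(q')\|\big)\Big\},\qquad\ell(q)=\min\{H,(\|q-p^i\|-D)_+\}.$$
We have $|f-w|\le\|v\|$ on $\gamma_-\cap B$, and $|f|\le\|v\|$ on $\gamma_+\cap B$. The function $\ell$ is constant outside $B$ and on the closing edge, and its increment along $\gamma_-$ is $H$. By Lemma 2.1(3) and (3.7),
$$wH\le\int_{\gamma_{ij}}f\,d\ell+\int_{\gamma_-+\gamma_+}\|v\|\,\|dp\|\le\mathcal A+(1+\tfrac32\lambda)E\le\frac{12D^2}\eta .$$
Thus $w\le D/4$.

Let $q\in[p^a,p^{a+1}]$ and $q'\in[p^b,p^{b+1}]$ attain $w$, where $i\le a<m\le b<j$. Since $\|v(q)\|\ge(1-3\lambda)\|v^a\|$,
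$$\|q-p^a\|+\|v^a\|\le(1+\lambda)\|v^a\|\le2\|v(q)\|,$$
and the same holds for $q'$ and $b$. Therefore $D_{ab}\le2w\le D/2$ and $\|p^a-p^i\|\le\frac32D+H$. By the definition of $\Gamma$,
$$\Gamma D=\|p^m-p^i\|\le\Gamma D_{ab}+\|p^a-p^i\|\le\tfrac12\Gamma D+\tfrac32D+H .$$
So $\Gamma\le3+96/\eta$, which proves (3.8).

*Step 4: convergence.* By (3.5), $v^k\to0$. Choose a convergent subsequence. Then $D_{ij}\to0$ as $i,j\to\infty$ along it, and (3.8) shows that the whole sequence converges. The limit is a zero of $v$. $\square$

We can now prove the first main result.

**Theorem 3.3.** *Assume (H1), (H2) and $\rho(s_1+s_2)<2$. Put $\eta=1-\rho(s_1+s_2)/2$, and let $\lambda\le\eta/10$. For every $p^0$, the sequence $(x^k,y^k)$ of Algorithm 3.1 converges to a solution of (1.1). Each $y^k$ is an $\varepsilon_k$-solution with $\varepsilon_k=\|\Phi(p^k)\|$, and*
$$\sum_{k=0}^\infty\varepsilon_k^2\le\frac{1008\,(\operatorname{diam}\mathcal M+\varepsilon_0)^2}{\lambda\eta(1-\rho)^4}.$$
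*In particular, an $\varepsilon$-solution appears within $O(\varepsilon^{-2})$ iterations, with a constant that does not involve $n$.*

*Proof.* By (2.1), the map $g=TR$ satisfies the singular value condition of Theorem 3.2. Since $\Pi$ takes values in $\mathcal M$,
$$\|Rp-Rp^0\|\le\|p-p^0\|+2\operatorname{diam}\mathcal M .$$
With (3.3), this shows that $g$ maps the ball with center $p^0$ and radius $2(\operatorname{diam}\mathcal M+\varepsilon_0)/(1-\rho)$ into itself. Apply Theorem 3.2 and Proposition 3.1(1). Convergence of $y^k$ and $x^k$ follows from the continuity of $\Pi$ and $P^\psi_{\mathcal C}$. $\square$

Theorem 3.2 also gives methods that need no quasi-projection.

**Corollary 3.4.** *Let $\mathcal C$ and $Z$ be nonempty compact convex sets, let $\psi=\frac12\|\cdot\|^2$, and let $\mathcal G(y,z)=\langle Fy,z-y\rangle$, where $F$ is $L$-Lipschitz on $\mathbb R^n$.*

1. *Let $F$ be $\mu$-strongly monotone and $\mathcal Q(x)=m(x)+Z$, where $m$ is Lipschitz on $\mathbb R^n$ and*
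$$\tfrac12\big(\sigma_1(m')+\sigma_2(m')\big)\le\alpha<\mu/L\quad\text{a.e.}$$
*Starting in $\mathcal C$, let $y^k$ solve $EP(\mathcal G,\mathcal Q(x^k))$ and set $x^{k+1}=(1-\lambda)x^k+\lambda P_{\mathcal C}y^k$. If $0<\lambda\le(1-\alpha L/\mu)/10$, then $x^k$ converges to a projected solution.*
2. *Suppose only that the two smallest eigenvalues of $(F'+F'^\top)/2$ have sum at least $2\mu>0$ a.e. If $0<\lambda\le\mu^2/(20L^2)$, the iteration*
$$x^{k+1}=(1-\lambda)x^k+\lambda P_Z(x^k-\mu L^{-2}Fx^k),\qquad x^0\in Z,$$
*converges to a solution of the possibly nonmonotone problem $EP(\mathcal G,Z)$.*

*In both cases the fixed point residuals obey (3.5), with $\eta=1-\alpha L/\mu$ and $\eta=\mu^2/(2L^2)$ respectively.*

*Proof.* (1) Let $\Sigma(w)$ solve $EP(\mathcal G,w+Z)$. For $y=\Sigma(w)$ and $y'=\Sigma(w')$, adding the two variational inequalities gives
$$\langle Fy-Fy',y-y'\rangle\le\langle Fy-Fy',w-w'\rangle .$$
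Hence $\Sigma$ is $(L/\mu)$-Lipschitz. Apply (2.1) and Theorem 3.2 to $g=P_{\mathcal C}\circ\Sigma\circ m$.

(2) Put $B=I-\mu L^{-2}F'$. For orthonormal $a,b$ we have $\|Ba\|^2+\|Bb\|^2\le2(1-\mu^2/L^2)$. Thus $\sigma_1(B)+\sigma_2(B)\le2-\mu^2/L^2$. Apply (2.1) and Theorem 3.2 to $g=P_Z\circ(I-\mu L^{-2}F)$. $\square$

The moving set results in [6, 7] impose the bound in (1) on $\sigma_1(m')$ itself.

### 3.2. Oracle Complexity

We now fix the constraint map and allow every $\rho$. We add one assumption.

**(H3)** The map $\Pi$ is definable.

This holds whenever $\mathcal C$, $\psi$ and the graph of $\mathcal Q$ are definable in one structure.

An algorithm knows $\mathcal C,\mathcal Q,\psi,\rho$ and a bound $b\ge\max_{\mathcal M}\|F\|$. Only its queries about $\mathcal G$ are counted. A *query* submits a maximal monotone operator $B$ and receives $(z,Fz)$, where $z$ is the unique solution of $0\in Fz+Bz$.

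The choice $B=N_{\{y\}}$ evaluates $F$ at $y$. The choice
$$B=\gamma(\nabla\psi-\nabla\psi(y^k))+N_{\mathcal Q(x^k)}$$
performs one exact step of either method in [4], since their subproblems have the same optimality condition. Step 2 of Algorithm 3.1 is also one query.

Let $\mathcal N(\varepsilon)$ be the least number of queries with which a randomized algorithm finds an $\varepsilon$-solution, with probability at least $1/2$, for every bifunction satisfying (H1) and the bound $b$.

**Theorem 3.5.** *Assume (H2) and (H3). Let $\rho s_j\ne1$ for all $j$, and put $\nu=\#\{j:\rho s_j>1\}$. For every sufficiently large $b$, as $\varepsilon\to0$,*
$$
\mathcal N(\varepsilon)=\begin{cases}O(\log(1/\varepsilon)),&\nu=0,\\ O(\log^2(1/\varepsilon)),&\nu=1,\\ \Theta(\varepsilon^{1-\nu}),&\nu\ge2.\end{cases}
$$
*The upper bounds hold for every $b$ and use only evaluations of $F$. The implied constants depend on $n,\mathcal C,\mathcal Q,\mathcal M,\psi,\rho$ and $b$.*

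Below, $K$ denotes a constant of this kind, whose value may change from line to line.

#### 3.2.1. The upper bound

The expanding directions of $R'$ vary from point to point, so a global reduction to $\nu$ variables is not available. We show instead that the points with small residual lie close to finitely many $\nu$-dimensional Lipschitz graphs.

**Lemma 3.6.** *There are a finite cover $\{E_i\}$ of $\mathbb R^n$ and orthogonal projections $P_i$ of rank $\nu$ such that, for every bifunction satisfying (H1),*
$$\|p-p'\|\le K\big(\|P_i(p-p')\|+\|\Phi(p)\|+\|\Phi(p')\|\big)\qquad(p,p'\in E_i). \tag{3.9}$$

*Proof.* Choose $\delta>0$ with $\rho(s_{\nu+1}+\delta)<1$. Let $O$ be a definable dense open set on which $R$ is $C^1$. Since $R'$ is bounded, $O$ is a finite union of definable sets on which $R'$ oscillates by at most $\delta/\kappa_n$.

Decompose each of these sets by Lemma 2.2, integrate $R'$ along arcs, and take closures. This gives a finite cover $\{E_i\}$ of $\mathbb R^n$ and matrices $B_i\in R'(O)$ with
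$$\|Rp-Rp'-B_i(p-p')\|\le\delta\|p-p'\|\qquad(p,p'\in E_i).$$
By continuity of $R'$ on $O$, we have $\sigma_j(B_i)\le s_j$. Let $P_i$ project onto the first $\nu$ right singular vectors of $B_i$. Then
$$\|TRp-TRp'\|\le\rho(s_{\nu+1}+\delta)\|p-p'\|+\rho s_1\|P_i(p-p')\|\qquad(p,p'\in E_i).$$
Combining this with (3.3) proves (3.9). $\square$

All admissible maps $\Phi$ have a common Lipschitz constant $\Lambda$, and $\Phi-I$ has a common bound. Choose a cube $X_0$ centered at $0$ such that $\langle\Phi(p),p\rangle>0$ on $\partial X_0$ for all of them. Then $\deg(\Phi,X_0,0)=1$.

For a box $X$, its *cells of level $j$* are the $2^{jn}$ closed boxes obtained by halving all sides $j$ times. Their diameter is $h_j=2^{-j}\operatorname{diam}X$.

> **Algorithm 3.2** (Random bisection with pruning)
>
> **Step 0.** Set $X=X_0$.
>
> **Step 1.** Choose a hyperplane orthogonal to a longest side of $X$, uniformly at random in the middle third of that side.
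>
> **Step 2.** Examine the cell $X$. To *examine* a cell of level $j$ with center $c$, evaluate $\Phi(c)$ and take the first action that applies:
> - if $\|\Phi(c)\|\le\varepsilon$, return $\Pi c$ and stop;
> - if $\|\Phi(c)\|>\Lambda h_j$, declare the cell *cleared*;
> - otherwise call it *active*, and examine its subcells of level $j+1$ that meet the hyperplane.
>
> **Step 3.** Of the two boxes into which the hyperplane cuts $X$, keep one on which $\Phi$ has nonzero degree. Return to Step 1.

*Proof of the upper bounds in Theorem 3.5.* Step 2 terminates, because an active cell has $\Lambda h_j>\varepsilon$. Unless the algorithm stops, cleared cells then cover the cut.

Step 3 needs no further queries. On a cleared cell, every admissible $\widehat\Phi$ consistent with the answers satisfies $\langle\widehat\Phi(p),\Phi(c)\rangle>0$. The boundaries of the two boxes are covered by $\partial X_0$ and by the cells cleared so far. Any two consistent maps are therefore linearly homotopic without zeros on these boundaries. So the answers determine both degrees, and their sum is nonzero.

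It follows that $X$ always contains a zero of $\Phi$. The algorithm stops at the latest when $\Lambda\operatorname{diam}X\le\varepsilon$. The ratio of any two sides of $X$ stays at most $3$. The longest side shrinks by a factor of at least $3/2$ in every $n$ rounds, so there are $O(\log(1/\varepsilon))$ rounds.

Now fix $X$, and count its cells of level $j$ whose centers satisfy $\|\Phi(c)\|\le\Lambda h_j$. Each $P_iX$ can be covered by $K2^{j\nu}$ sets of diameter $h_j$. By (3.9), such centers that lie in $E_i$ and project into the same covering set are within $Kh_j$ of one another. The bound on the side ratios allows at most $K$ of them. Hence there are at most $K2^{j\nu}$ such cells.

Each cell meets the random hyperplane with probability at most $3\cdot2^{-j}$. The expected number of evaluations in the round is therefore at most
$$1+K\sum_{j:\ \Lambda h_j>\varepsilon}2^{j(\nu-1)} .$$
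This is $O(1)$ for $\nu=0$ and $O(\log(1/\varepsilon))$ for $\nu=1$. For $\nu\ge2$ it is $O(1+(\operatorname{diam}X/\varepsilon)^{\nu-1})$. Sum over the rounds, whose diameters decay geometrically, and apply Markov's inequality. $\square$

#### 3.2.2. The lower bound

*Proof of the lower bound in Theorem 3.5.* Let $\nu\ge2$.

*Step 1: a cube of solutions.* By (H3), $R$ is $C^1$ near some point $\bar p$ with $\rho\,\sigma_\nu(R'(\bar p))>1$. Let $V$ be spanned by the first $\nu$ right singular vectors of $R'(\bar p)$, and put $W=R'(\bar p)V$.

Apply the inverse function theorem to $P_WR:\bar p+V\to W$. It has a local inverse $\pi$ on a closed ball $Z\subset W$ centered at $P_WR\bar p$, with Lipschitz constant $\rho_1<\rho$. Choose a $\nu$-dimensional cube $X\subset\bar p+V$ around $\bar p$ on which $\pi P_WR$ is the identity, and put
$$\xi=P_X\circ\pi\circ P_Z\circ P_W .$$
Then $\xi:\mathbb R^n\to X$ is $\rho_1$-Lipschitz, and $\xi(Rp)=p$ on $X$.

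*Step 2: the hard bifunctions.* Place a regular grid with $N^\nu$ nodes on $X$, with mesh $h\asymp1/N$. Let $f$ be a discrete Brouwer function on this grid, with $e_1,\dots,e_\nu$ along the edges of $X$. Let $w$ be its multilinear interpolant.

Fix $\delta\in(0,1]$ with $\rho_1(1+2\delta\sqrt\nu)\le\rho$, and set $\phi=I+\delta hw$. This map is $(1+2\delta\sqrt\nu)$-Lipschitz. It sends $X$ into itself, since it interpolates points of $X$.

No two vertices of a grid cell carry opposite nonzero values of $f$. So if none of them is a zero of $f$, then $\|w\|_1=1$ in grid coordinates on that cell. Consequently
$$\|\phi(q)-q\|<\delta h/\sqrt\nu\quad\Longrightarrow\quad\text{a vertex of the cell of }q\text{ is a zero of }f. \tag{3.10}$$

Put $T=\phi\circ\xi$, which is $\rho$-Lipschitz. Let $F$ be the corresponding operator and $\mathcal G(y,z)=\langle Fy,z-y\rangle$. Then (H1) holds. Since $y-Fy\in X$ for all $y$, the bound $b$ holds for every $N$ and $f$ once $b$ is large enough.

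*Step 3: each query costs $O(1)$ values of $f$.* Let $B$ be maximal monotone. Its reflected resolvent $R_B=2(I+B)^{-1}-I$ is nonexpansive. The answer to the query $B$ is
$$z=\tfrac12(r+Tr),\qquad Fz=\tfrac12(r-Tr),$$
where $r$ is the unique fixed point of $R_BT$.

The fixed point $r_0$ of $R_B\xi$ does not depend on $f$. Since $\|T-\xi\|\le\delta h$ everywhere,
$$\|r-r_0\|\le\delta h/(1-\rho).$$
On the ball with center $r_0$ and this radius, $T$ is determined by at most $K$ values of $f$, at known nodes. These values determine $r$, and hence the exact answer.

*Step 4: decoding.* Let $N$ be the largest integer for which $2s_1\varepsilon<\delta h/\sqrt\nu$. Then $N\asymp1/\varepsilon$.

Suppose that the algorithm returns an $\varepsilon$-solution $y=\Pi p$, with $\|\Phi(p)\|\le\varepsilon$. The point $q=TRp\in X$ is within $2\varepsilon$ of $p$, by (3.3). Hence
$$\|\phi(q)-q\|=\|TRq-TRp\|\le2s_1\varepsilon .$$
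By (3.10), a vertex of the cell of $q$ is a zero of $f$. One more query gives $y-Fy=p-\Phi(p)$, which is within $3\varepsilon$ of $q$. Inspecting at most $K$ nearby nodes then finds a zero.

Lemma 2.3 now gives $K(\mathcal N(\varepsilon)+1)\ge N^{\nu-1}$, which is the claimed bound. $\square$

## 4. Examples

The experiments in [4] favor the Bregman geometry for one problem and the Euclidean geometry for another. The following example shows that the kernel in (1.1) can change the intrinsic complexity, in either direction.

**Example 4.1.** On $\mathbb R^2$ use the coordinates $s=y_1+y_2$ and $t=y_1-y_2$, which preserve angles and ratios of lengths. Put
$$\mathcal C=\{s=2,\ 0\le t\le\tfrac32\},\qquad\mathcal M=\{3\le s\le4,\ 0\le t\le\tfrac54\},$$
$$\mathcal Q(x)=\big\{3\le s\le4,\ \ 0\le t\le a(s)+\tfrac14\big(t(x)-\tfrac12\big)\big\},$$
where $a(s)=\frac12$ or $a(s)=s/4$. The values of $\mathcal Q$ do not meet $\mathcal C$.

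On $\mathcal M$, the Euclidean projection onto $\mathcal C$ is $(s,t)\mapsto(2,t)$. The Kullback–Leibler projection is $(s,t)\mapsto(2,2t/s)$. Both are 1-Lipschitz. Raising the upper edge of the quadrilateral by $\tau$ moves any projection onto it by at most $\tau$. So (3.4) holds with $\alpha=\frac14$, and (H2) follows. Assumption (H3) holds because $\widetilde{\mathcal Q}$ is semialgebraic.

The upper boundary of $\mathcal D=\{y:y\in\widetilde{\mathcal Q}(y)\}$ is as follows.

| $a(s)$ | Euclidean | Kullback–Leibler |
|---|---|---|
| $1/2$ | $t=1/2$ | $t=3s/(8s-4)$ |
| $s/4$ | $t=s/3-1/6$ | $t=s/4$ |

In the two diagonal cases, this boundary is parallel to the upper edge of $\mathcal Q(x)$. Then $A=N_{\mathcal D}$ and $s_1=1$.

In the other two cases, consider the points $p\notin\mathcal D$ that $\Pi$ sends to the interior of the upper boundary arc. There $R'(p)$ fixes the tangent to the arc and reverses the normal to the edge of $\mathcal Q(x)$. These directions are not orthogonal, so $\sigma_1>1$ and $\sigma_1\sigma_2=1$. At almost all other points, $R'$ is $\pm I$ or an orthogonal reflection. Hence $s_1=\beta$ for some $\beta>1$, and $s_2=1$.

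For $1/\beta<\rho<2/(1+\beta)$, some bifunctions have several projected solutions. Algorithm 3.1 still converges for all of them.

**Example 4.2.** Take the product of $m\ge2$ copies of Example 4.1, with a bifunction that may couple the copies. The quasi-projection acts on each copy separately.

In the diagonal cases, $\nu=0$ for every $\rho$. In the other cases, $s_1=\dots=s_m=\beta$ and $s_{m+1}=1$. For $\rho>1/\beta$ and large $b$, the same pair $(\mathcal C,\mathcal Q)$ thus has complexity $O(\log(1/\varepsilon))$ for one kernel and $\Theta(\varepsilon^{1-m})$ for the other.

Letting $\rho\downarrow1/\beta$ makes $\rho(s_1+s_2)$ decrease to $2$, while $m$ is arbitrary. So if the constant $2$ in Theorem 3.3 is replaced by any larger number, no algorithm in our oracle model has a polynomial bound in $1/\varepsilon$ whose exponent is independent of the dimension.

## 5. Conclusion

For constraint maps with a Lipschitz quasi-projection, the loss of uniqueness does not mark the end of efficient computation. Relaxed proximal splitting converges globally while $\rho(s_1+s_2)<2$. For definable maps and noncritical $\rho$, the number of $s_j$ above $1/\rho$ determines the exact exponent of the oracle complexity.

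Theorem 3.5 counts queries only, and its constants may grow quickly with $n$. We have not treated the critical values $\rho=1/s_j$ or multivalued quasi-projections. We also do not know whether the weaker condition $\rho^2s_1s_2<1$ suffices for a dimension-free algorithm.
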